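# Value Inversions Follow from Cramer's Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that imperfect world models are exploitable. Bhamidipaty et al. (2026) showed that two non-trivial, non-equivalent value functions must rank some pair of policies in opposite orders whenever the policy set contains an open subset. Their argument analyzes gradients, level sets and the geometry of visit counts. We replace that analysis with a comparison against a single segment of policies, along which both value functions are ratios of affine functions. The only tools are Cramer's rule, a one-variable limit, and the fact that a polynomial vanishing on an open set is zero. The proof needs no reachability assumption, and it shows in addition that equivalent value functions always differ by a linear-fractional change of scale.

## 1 Introduction

A planner uses a world model to decide which of two behaviors is better. Some errors in the model are harmless, because they change the predicted returns and leave every comparison intact. Others lead the planner to prefer the worse behavior, a failure known as **model exploitation** (Ha and Schmidhuber, 2018; Janner et al., 2019). Misspecified rewards cause a parallel failure, **reward hacking** (Skalse et al., 2022).

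Bhamidipaty et al. (2026) treat both failures as *value inversions*. Their main theorem says that, on a policy set with interior, inversions can be avoided only if the two value functions rank all policies identically or one of them is constant. Theirs is the only proof we know of. Most of its work goes into a lemma that turns local proportionality of gradients into global agreement of rankings.

We show that gradients can be left out. If a policy changes at only one state, its value is a linear-fractional function of the change. Along such a segment, one value function is therefore an explicit function of the other. In the absence of inversions, nearby policies obey the same formula. The formula is algebraic, so all stationary policies obey it. This has three consequences.

1. We obtain an elementary, self-contained proof of the value inversion theorem (Theorem 1), valid for any two finite MDPs with the same states and actions.
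2. We classify the pairs that avoid inversions: their values are related by an increasing linear-fractional map (Corollary 2).
3. We show that the restriction to stationary policies, which is implicit in the original proof, is necessary (Counterexample 1).

## 2 Preliminaries

We fix notation and then recall the result to be proved.

### 2.1 Reinforcement learning

A **Markov decision process (MDP)** consists of finite sets $\mathcal S$ of states and $\mathcal A$ of actions with $|\mathcal A|>1$, a transition model $\mathcal T$, an initial distribution $d_0$, a reward function $\mathcal R:\mathcal S\times\mathcal A\to\mathbb R$, and a discount $\gamma\in[0,1)$. The **value** of a policy is
$$J(\pi)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t\mathcal R(s_t,a_t)\Big].$$
Throughout, $J_1$ and $J_2$ are the value functions of two MDPs that share $\mathcal S$ and $\mathcal A$. All their other components may differ.

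Let $\bar\Pi=\Delta(\mathcal A)^{|\mathcal S|}$ be the set of **stationary policies**. Fix an action $a_0$ and use the numbers $\pi(a\mid s)$ with $a\ne a_0$ as **coordinates**. Then $\bar\Pi$ is a convex subset of $\mathbb R^n$, where $n=|\mathcal S|(|\mathcal A|-1)$. Its interior $\Pi^+$ consists of the policies that give every action positive probability at every state. An **open set** of policies always means a nonempty open subset of $\Pi^+$. Appendix A collects the notation.

### 2.2 Defining value inversions

**Definition 1** (Bhamidipaty et al., 2026). A policy set $\Pi$ admits a **value inversion** if some $\pi,\pi'\in\Pi$ satisfy
$$J_1(\pi)>J_1(\pi')\quad\text{and}\quad J_2(\pi)<J_2(\pi').$$

The definition is symmetric in $J_1$ and $J_2$. When such a pair exists, two transition models with all else fixed are called **exploitable**, and two reward functions with all else fixed are called **hackable**. A value function is **trivial** on $\Pi$ if it is constant there. Two value functions are **equivalent** on $\Pi$ if, for all $\pi,\pi'\in\Pi$,
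$$J_1(\pi)\ge J_1(\pi')\iff J_2(\pi)\ge J_2(\pi').$$

A function of one real variable is **linear-fractional** if it equals $p/q$ for polynomials $p$ and $q\not\equiv0$ of degree at most one. We take $p$ and $q$ to have no common root, and call a root of $q$ a pole. A non-constant function $t\mapsto(at+b)/(ct+d)$ is strictly monotone on every interval free of poles, and has the linear-fractional inverse $u\mapsto(du-b)/(a-cu)$. Substituting it into a linear-fractional function gives another such function.

### 2.3 The prior proof of inevitability

Theorem 1 below is Theorem 1 of Bhamidipaty et al. (2026). For comparison, we summarize their proof; none of it is assumed here.

They show that value functions are rational. A Taylor expansion then produces an inversion wherever the two gradients are independent or opposed. The remaining case, that of positively proportional gradients, takes five further steps:

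1. Linear dependence of the gradients is extended to $\Pi^+$ by analytic continuation of a Gram determinant.
2. The gradients are shown never to vanish, so their ratio keeps its sign. This uses that the map from policies to visit counts is a diffeomorphism, which builds on a lemma of Skalse et al. (2022).
3. Level sets are shown to be connected, and differentiation along paths inside them gives $J_2=\varphi\circ J_1$ on $\Pi^+$.
4. The inverse function theorem shows that $\varphi$ is strictly increasing.
5. A limiting argument carries the conclusion to the boundary of $\bar\Pi$.

## 3 Results

One question guides this section: *if $J_1$ and $J_2$ never disagree on an open set, how much does $J_1$ tell us about $J_2$?* We first settle which policies the answer can cover. Formal proofs are in Appendix B.

### 3.1 Non-stationary policies

The original statement of the theorem speaks simply of a policy set. Its proof concerns sets of stationary policies, since the last step approximates every policy by elements of $\Pi^+$. No proof can remove this restriction.

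**Counterexample 1** (Stationarity is necessary). Take states $s_0,s_1$, actions $a_0,a_1$, initial state $s_0$, discount $\gamma=1/2$, and reward $1$ at $s_0$ and $0$ at $s_1$. In both models, $s_1$ is absorbing and $a_0$ keeps the agent at $s_0$. Action $a_1$ moves the agent from $s_0$ to $s_1$ with probability $1$ under $\mathcal T_1$ and with probability $1/2$ under $\mathcal T_2$. A stationary policy with $\theta=\pi(a_1\mid s_0)$ has
$$J_1=\frac{2}{1+\theta},\qquad J_2=\frac{4}{2+\theta}.$$
Let $\sigma$ play $a_0$ at time zero and $a_1$ afterwards. Let $\Pi$ consist of the following policies.

| Policies | $J_1$ | $J_2$ |
|---|---|---|
| stationary, $\theta>1/2$ | $<4/3$ | $<8/5$ |
| $\sigma$ | $3/2$ | $5/3$ |
| stationary, $\theta=1/3$ | $3/2$ | $12/7$ |

This set contains an open set, and both value functions are non-trivial on it. They are not equivalent, because only $J_1$ ties the last two rows. Yet there is no inversion: both values decrease in $\theta$, both prefer $\sigma$ to the first row, and $J_1$ ties $\sigma$ with the third.

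From here on, all policies are stationary.

### 3.2 Changing one coordinate at a time

We need only one fact about MDPs, part (a) of the next lemma. It is known (Müller and Montúfar, 2022, Theorem 4), and we include its short proof.

**Lemma 1** (Degree one).

(a) *Each $J_i$ equals $N_i/D_i$ on $\bar\Pi$, where $N_i$ and $D_i$ are polynomials of degree at most one in each coordinate and $D_i$ has no zero on $\bar\Pi$.*

(b) *If a polynomial in $J_1$ and $J_2$ vanishes on an open set, then it vanishes on $\bar\Pi$.*

The reason is that the action probabilities at a state occupy one row of the Bellman equation, and determinants are linear in each row. Part (b) follows by clearing denominators.

**Lemma 2** (One value determines the other). *Suppose that $J_1$ is non-trivial on $\bar\Pi$ and that some open set admits no value inversion. Then $J_2=\varphi\circ J_1$ on all of $\bar\Pi$, for a linear-fractional $\varphi$ with no pole in $J_1(\bar\Pi)$.*

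The idea is to use one segment as a ruler. Vary a single coordinate that affects $J_1$. Along the resulting segment, eliminating that coordinate gives $J_2=\varphi(J_1)$. A nearby policy with $J_1=u$ lies between two marks of the ruler, with $J_1$-values $u-\eta$ and $u+\eta$. Its $J_2$-value is then trapped between $\varphi(u-\eta)$ and $\varphi(u+\eta)$, and so equals $\varphi(u)$. Lemma 1(b) spreads this identity to every stationary policy, including those on the boundary.

### 3.3 Inversions are inevitable

If there is no inversion, two rankings can differ only in their ties. Lemma 2 says that every tie of $J_1$ is a tie of $J_2$, and by symmetry the converse holds too. This gives the theorem.

**Theorem 1** (Value inversions; Bhamidipaty et al., 2026). *Let $\Pi\subseteq\bar\Pi$ contain an open set. If $J_1$ and $J_2$ are non-trivial and non-equivalent on $\Pi$, then $\Pi$ admits a value inversion.*

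Letting the two MDPs differ in just one component gives Corollaries 1 and 3 of that paper. The second of these is Theorem 1 of Skalse et al. (2022).

**Corollary 1** (Exploitation and hacking). *For $\Pi$ as above, two transition models that are non-trivial and non-equivalent on $\Pi$ are exploitable, and two such reward functions are hackable.*

### 3.4 The pairs without inversions

Because $\varphi$ is explicit, we also learn what the exceptions look like.

**Corollary 2** (Classification). *If $J_1$ and $J_2$ are non-trivial on $\bar\Pi$, the following are equivalent.*

1. *Some open set admits no value inversion.*
2. *$J_2=\varphi\circ J_1$ on $\bar\Pi$, where $\varphi$ is linear-fractional and is finite and strictly increasing on the interval $J_1(\bar\Pi)$.*
3. *$J_1$ and $J_2$ are equivalent on $\bar\Pi$.*

Thus, if two non-trivial value functions order even one pair of stationary policies differently, *every* open set contains an inversion. So does every policy set containing an open set, whatever non-stationary policies it also includes. The map $\varphi$ need not be affine: the stationary policies of Counterexample 1 satisfy $J_2=4J_1/(J_1+2)$.

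The degree bound in Lemma 1 is what lets us dispense with visit counts. Rationality alone would not suffice.

**Counterexample 2** (Rationality is not enough). On the set $(0,1/4)\cup\{1/3,2/3\}$, the polynomials $\theta$ and $\theta(1-\theta)$ are non-constant and have no inversion. They are not equivalent, since the second ties $1/3$ with $2/3$.

## 4 Related work

**Model exploitation.** Theorem 1 and the notion of a value inversion are due to Bhamidipaty et al. (2026). They also use Cramer's rule, use rationality to pass from an open set to the whole space, and aim for a relation $J_2=\varphi\circ J_1$. Our contribution is to read $\varphi$ off a single segment at the outset. This makes their gradient analysis and all five steps in Section 2.3 unnecessary, along with their standing assumption that every state is reachable.

**Reward hacking.** Our ruler adapts an argument of Skalse et al. (2022) for non-stationary policies, in which each policy is compared with mixtures of a best and a worst policy. They observe that it does not carry over to stationary policies, because those mixtures are generally not stationary. In our version, the ruler is a short stationary segment, and a polynomial identity compensates for its limited range.

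**Geometry of value functions.** The line theorem of Dadashi et al. (2019) describes the values of policies that differ at one state. Müller and Montúfar (2022, Theorem 4 and Proposition 6) express values as ratios of determinants and give the degree bound that we use. Lemma 1(a) should be credited to this line of work.

**Equivalent MDPs.** Skalse and Abate (2023) characterize the reward functions that order policies identically under fixed dynamics. Batra (2026) characterizes the transition models that share their optimal actions for every reward. Corollary 2 concerns a single pair of MDPs whose rewards and dynamics may both differ. We have not found it in the literature.

## 5 Conclusion

The inevitability of model exploitation and reward hacking rests on the fact that a policy's choice at one state affects one row of a linear system. Without inversions, one segment of policies determines how the two value functions are related on all stationary policies, and that relation preserves ties.

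**Limitations and future work.** *First*, we treat only finite discounted MDPs. Under partial observability, one policy coordinate can enter several rows of the Bellman equation, so our degree bound is lost. *Second*, the proof gives no lower bound on the size of an inversion. An approximate version of Lemma 2 would be of interest. *Third*, we need an open set, so the question of Bhamidipaty et al. (2026) about finite policy sets is not addressed here.

## A Notation

| Notation | Meaning |
|---|---|
| $\bar\Pi$, $\Pi^+$ | All stationary policies, and the interior of that set |
| $\Pi$ | A policy set |
| $J_1,J_2$ | Value functions of two MDPs on the same $\mathcal S$ and $\mathcal A$ |
| $P^\pi(s,s')$ | $\sum_a\pi(a\mid s)\,\mathcal T(s'\mid s,a)$ |
| $r^\pi(s)$ | $\sum_a\pi(a\mid s)\,\mathcal R(s,a)$ |

## B Proofs

The first three proofs make up the entire argument for Theorem 1.

**Proof of Lemma 1.** (a) Drop the index $i$ and put $M=I-\gamma P^\pi$. Since $\|\gamma P^\pi\|_\infty=\gamma<1$, the matrix $M$ is invertible for every $\pi\in\bar\Pi$, and
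$$J(\pi)=\sum_{t\ge 0}d_0^\top(\gamma P^\pi)^t r^\pi=d_0^\top M^{-1}r^\pi .$$
Let $M_s$ be $M$ with column $s$ replaced by $r^\pi$. Cramer's rule gives $J=N/D$ with $N=\sum_s d_0(s)\det M_s$ and $D=\det M$. The coordinate $\pi(a\mid s')$ appears only in row $s'$ of these matrices, and appears there affinely. Determinants are linear in each row, so $N$ and $D$ have degree at most one in that coordinate.

(b) Multiplying by a large power of $D_1D_2$ gives a polynomial in the coordinates. It vanishes on a nonempty open subset of $\mathbb R^n$, so it is the zero polynomial. Now divide by the same power of $D_1D_2$, which has no zero on $\bar\Pi$. ∎

**Proof of Lemma 2.** Let $U$ be an open box of policies that admits no inversion. By Lemma 1(b), $J_1$ is not constant on $U$. Any two points of a box are joined by changing one coordinate at a time. Hence $U$ contains a segment $\pi_t=(1-t)\pi_0+t\pi_1$, $t\in[0,1]$, parallel to a coordinate axis, on which $J_1$ is not constant.

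By Lemma 1(a), the functions $f_i(t)=J_i(\pi_t)$ are linear-fractional with no pole in $[0,1]$. As $f_1$ is not constant, it maps $(0,1)$ bijectively onto an open interval $L$, and $\varphi=f_2\circ f_1^{-1}$ is linear-fractional with no pole in $L$. So for every $u\in L$, some policy in $U$ has $(J_1,J_2)=(u,\varphi(u))$.

The set $W=\{\pi\in U:J_1(\pi)\in L\}$ is open and contains $\pi_{1/2}$. Take $\pi\in W$ and put $u=J_1(\pi)$. For small $\eta>0$, the policy $\pi$ forms no inversion with the policies whose values are $(u\pm\eta,\varphi(u\pm\eta))$. Therefore
$$\varphi(u-\eta)\le J_2(\pi)\le\varphi(u+\eta).$$
Letting $\eta\to0$ shows that $J_2=\varphi\circ J_1$ on $W$.

Write $\varphi=p/q$, where $p$ and $q$ have no common root. The identity
$$q(J_1)\,J_2=p(J_1)$$
holds on $W$, and hence on $\bar\Pi$ by Lemma 1(b). If $q$ vanished at some $J_1(\pi)$, the identity would make $p$ vanish there too. So we may divide by $q(J_1)$ at every $\pi\in\bar\Pi$. ∎

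**Proof of Theorem 1.** Suppose that $\Pi$ admits no inversion. Both value functions are non-trivial on $\bar\Pi$, so Lemma 2 applies to $(J_1,J_2)$ and to $(J_2,J_1)$. Each value function is thus a function of the other, and
$$J_1(\pi)=J_1(\pi')\iff J_2(\pi)=J_2(\pi').$$
Every pair in $\Pi$ is therefore either tied by both or strictly ordered by both. In the second case the two orders agree, since there is no inversion. Hence $J_1$ and $J_2$ are equivalent on $\Pi$, contrary to the hypothesis. ∎

**Proof of Corollary 2.** Assume (1) for an open set $U$, and take $\varphi$ from Lemma 2. The set $J_1(\bar\Pi)$ is an interval, because $J_1$ is continuous and $\bar\Pi$ is convex. Since $J_2$ is non-trivial, $\varphi$ is non-constant, and so it is strictly monotone on this interval. By Lemma 1(b), $U$ contains two policies with different $J_1$-values. They would form an inversion if $\varphi$ were decreasing, which proves (2). The implications (2)⇒(3)⇒(1) are immediate from the definitions. ∎
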